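# Near-Optimal Decentralized Optimization with Independent Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth strongly convex problems, the decentralized algorithm LEAD reaches accuracy $\epsilon$ in $O(((1+C)(\kappa_f+\kappa_g)+C\kappa_f\kappa_g)\log\frac1\epsilon)$ compressed communication rounds. Here $\kappa_f$ and $\kappa_g$ are the condition numbers of the objective and the network, and $C$ is the relative variance of the compressor. Recent acceleration techniques lead to the order $(1+C)\sqrt{\kappa_f\kappa_g}$, in which a compressor still multiplies the number of rounds by $1+C$. This paper shows that the factor $1+C$ can be beaten when the agents compress independently. We propose a Compressed Accelerated RElaying algorithm, CARE, which needs
$$\widetilde O\Big(\sqrt{\kappa_f}\,\Big[\sqrt{\kappa_g}\,\big(1+C/\sqrt{\Delta}\big)+C\Big]\log\frac1\epsilon\Big)$$
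rounds on any network of effective degree $\Delta$. We prove lower bounds for zero-respecting algorithms that match this rate up to logarithmic factors, and we show that independence is necessary. With stochastic gradients, CARE has linear speedup.

## 1 Introduction

We study the problem
$$x^*:=\arg\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
where $f_i$ is known only to agent $i$ and the $n\ge2$ agents are the nodes of a connected graph. In one *round*, each agent may apply an unbiased compressor to one vector and send the same result to all its neighbors. The cost of an algorithm is its number of rounds.

Liu et al. (2021) proved that linear convergence is possible in this model for any compression variance $C$. Their algorithm LEAD has complexity
$$O\Big(\big((1+C)(\kappa_f+\kappa_g)+C\kappa_f\kappa_g\big)\log\tfrac1\epsilon\Big).\tag{2}$$
Without compression the optimal order is $\sqrt{\kappa_f\kappa_g}$ (Scaman et al., 2017). Simulating each exact exchange by $\widetilde O(1+C)$ compressed ones leads to the order
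$$(1+C)\sqrt{\kappa_f\kappa_g},\tag{3}$$
which is the best accelerated order we know for general networks. However, (3) gives no reason to compress. Random sparsification shortens the messages by the factor $1+C$, and (3) increases their number by the same factor.

With a parameter server, independent compression errors partly cancel, and the penalty falls from $1+C$ to $1+C/\sqrt n$ (Li et al., 2020; He et al., 2023). In a network, errors are also forwarded and compressed again over many hops, so it is less clear how much cancellation survives. We answer this question. Our contributions are as follows.

- We propose CARE, in which each agent averages the messages of many neighbors before it relays. A local rule decides how long each agent listens.
- We prove that CARE needs $\widetilde O(\sqrt{\kappa_f}[\sqrt{\kappa_g}(1+C/\sqrt\Delta)+C]\log\frac1\epsilon)$ rounds. Up to logarithms this is never worse than (2) or (3), and it improves (3) by a factor as large as $\sqrt\Delta$. Compression with $C\le\min\{\sqrt\Delta,\sqrt{\kappa_g}\}$ does not change the accelerated rate.
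- We prove that each of the three terms is necessary for zero-respecting algorithms. If the agents share their compression randomness, (3) cannot be improved at any degree.
- We need strong convexity only for the average $f$, and we obtain linear speedup with stochastic gradients.

## 2 Related Works

Difference compression was used for gossip by Koloskova et al. (2019). Linear rates for optimization were obtained by LEAD, its proximal extension (Li et al., 2021) and compressed gradient tracking (Liao et al., 2022). Huang and Pu (2023) and Alghunaim and Yuan (2026) prove linear speedup for related stochastic methods. None of these rates is accelerated.

The closest earlier result is that of Kovalev et al. (2021). In our notation their bound is $O((C+\kappa_f\kappa_g(1+C/\Delta))\log\frac1\epsilon)$, and our $\kappa_g/\Delta$ is their parameter $\rho_\infty$. They draw a separate compressed message for every link, and they leave direct acceleration open. We use one message per agent, and for $\kappa_g\ge\Delta$ our bound is smaller than theirs, up to logarithms, by a factor of order at least $\sqrt{\kappa_f\kappa_g/\Delta}$. Yang et al. (2026) combine Chebyshev gossip with the repeated compression of Huang et al. (2022). For well-scaled mixing matrices they reach consensus in $\widetilde O((1+C)\sqrt{\kappa_g})$ rounds. Using such a routine inside a multi-consensus accelerated method (Ye et al., 2020) is the route to (3). With a server and an exact downlink, He et al. (2023) show that $C+(1+C/\sqrt n)\sqrt{\kappa_f}$ is the optimal order.

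Several of our ingredients are borrowed.

- Running Nesterov's method at a root of the network appears in Scaman et al. (2017).
- Compression against a learned reference comes from DIANA (Mishchenko et al., 2019) and LEAD, and error feedback from Seide et al. (2014).
- Accumulating the transmissions of many earlier relays is the idea of cooperative broadcast (Marić and Yates, 2004). Our schedule resembles the graph eikonal equations of Calder and Ettehad (2022).
- Deriving concentration from a spectral gap is classical (Alon and Milman, 1985; Aida and Stroock, 1994).
- The lower bounds use the chain function of Nesterov (2004), split as in Scaman et al. (2017), and a random-erasure compressor in the spirit of Huang et al. (2022) and He et al. (2023).

To our knowledge, the schedule, its variance and spectral analysis, and the resulting dependence on $\Delta$ are new.

## 3 Algorithm

Norms are Euclidean, and $\mathcal N_i$ is the set of neighbors of agent $i$.

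**Assumption 1 (Mixing matrix).** The graph is undirected and connected. The matrix $W=[w_{ij}]$ is symmetric, doubly stochastic and primitive, and $w_{ij}=0$ for distinct non-adjacent $i,j$.

Let $\beta$ and $\lambda$ be the largest and the smallest nonzero eigenvalue of $I-W$. Define
$$\kappa_g=\frac\beta\lambda,\qquad \Delta=\frac{\beta}{\max_{i\ne j}w_{ij}}\ \ge 1.$$
We call $\Delta$ the *effective degree*. An $r$-regular graph with equal weights has $r\le\Delta\le2r$. CARE does not use $W$, so our bounds hold for every admissible $W$ at once.

### 3.1 The Proposed Algorithm

Let $Q$ be the compressor and $C$ its variance constant (Assumption 2). Fix any agent $o$ as the root, and put $m=\max\{1,\lceil7C\rceil\}$.

**Schedule.** Set $t_o=0$. For $s=1,2,\dots$, an agent $j$ that has no time yet takes $t_j=s$ if, for some $\tau\in\{1,\dots,m\}$,
$$\tau^2\cdot\big|\{i\in\mathcal N_j:\ t_i\le s-\tau\}\big|\ \ge\ m^2.\tag{4}$$
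It fixes one such $\tau$ as $\tau_j$ and calls the set in (4) its *parents* $P_j$. Write $p_j=|P_j|$ and $T=\max_jt_j$. The *listening window* of $j\neq o$ and the *sending slots* of $i$ are
$$I_j=\{t_j-\tau_j+1,\dots,t_j\},\qquad J_i=\{t_i+1,\dots,t_i+m\}.$$
For the root, $P_o=I_o=\emptyset$. The schedule depends only on the graph, $o$ and $m$, and it is computed once in advance.

If $t_{(k)}$ is the $k$-th smallest time among the neighbors of $j$, then (4) gives
$$t_j\le t_{(k)}+\lceil m/\sqrt k\,\rceil.\tag{5}$$
In particular, neighbors satisfy $|t_i-t_j|\le m$. Hence all times are finite, and $I_j\subseteq J_i$ for every $i\in P_j$.

**Spreading a vector.** In $\mathrm{Spread}(x,\{h_i^0\})$ the root holds $x$, and each agent $i$ holds a reference $h_i^0$ that its neighbors know. For the *sweeps* $q=0,\dots,R-1$, set $y_o^q=x$ and
$$c_{i,s}^q=Q(y_i^q-h_i^q)\quad(s\in J_i),\qquad h_i^{q+1}=h_i^q+\frac1m\sum_{s\in J_i}c_{i,s}^q,$$
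$$y_j^q=\frac1{p_j\tau_j}\sum_{(i,s)\in P_j\times I_j}\big(h_i^q+c_{i,s}^q\big)\quad(j\ne o).$$
Agent $i$ sends $c^q_{i,s}$, a fresh draw of $Q$, in round $qm+s$. Thus $h_i^q$ is known to $i$ and its neighbors after round $qm+t_i$, and $j$ can form $y_j^q$ after round $qm+t_j$. The output is $\{h_i^R\}$.

**Collecting a sum.** $\mathrm{Collect}(\{r_i^0\})$ runs the schedule backwards. For $q=0,\dots,R-1$ and $s\in J_i$, set
$$u_{i,s}^q=\frac{r_i^q}m+\sum_{j:\,(i,s)\in P_j\times I_j}\frac{M_j^q}{p_j\tau_j},\qquad c_{i,s}^q=Q(u_{i,s}^q),$$
$$M_i^q=\sum_{s\in J_i}c_{i,s}^q,\qquad r_i^{q+1}=\sum_{s\in J_i}\big(u_{i,s}^q-c_{i,s}^q\big).$$
Agent $i$ sends $c_{i,s}^q$ in round $qm+T+m+1-s$. The sum $M_j^q$ is complete after round $qm+T+m-t_j$. This is early enough, because $s\le t_j$ for $s\in I_j$. The residual $r_i^q$ is complete just before the first message of agent $i$ in sweep $q$. The outputs are $M=\sum_{q<R}M_o^q$ at the root and the residuals $\{r_i^R\}$.

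Each procedure lasts $T+Rm$ rounds, and no agent sends more than one message per round.

---

**Algorithm 1: CARE**

**Input:** stepsize $\eta$, number of sweeps $R$, common initial point $x^0$.
**Initialize:** $\theta=\sqrt{\mu\eta}$, $\ z^0=v^0=x_i^{-1}=x^0$, $\ d_i^{-1}=\bar d^{-1}=0$.

For $k=0,1,\dots$:

1. Root: $x^k=(z^k+\theta v^k)/(1+\theta)$.
2. $\{x_i^k\}=\mathrm{Spread}(x^k,\{x_i^{k-1}\})$.
3. Agent $i$: $g_i^k=\nabla f_i(x_i^k;\xi_i^k)$.
4. $(M,\{r_i\})=\mathrm{Collect}(\{g_i^k-d_i^{k-1}\})$.
5. Agent $i$: $d_i^k=g_i^k-r_i$. Root: $\bar d^k=\bar d^{k-1}+M/n$.
6. Root: $z^{k+1}=x^k-\eta\bar d^k$ and $v^{k+1}=(1-\theta)v^k+\theta x^k-(\theta/\mu)\bar d^k$.

---

**Compression error.** Agent $j$ averages $p_j\tau_j$ messages. By (4), this adds relative variance about $C/(p_j\tau_j)\le C\tau_j/m^2$, which is proportional to the time spent listening. One sweep therefore amplifies the error by at most $e^{T/m}$, up to a constant, while every further sweep divides it by three. Consecutive sweeps are only $m$ rounds apart, so $O(T+m)$ rounds make up for the amplification.

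**Remark 1.** An agent with one parent listens for $m$ rounds, as it would on a spanning tree. An agent with $p$ early neighbors waits only $\lceil m/\sqrt p\rceil$ rounds. This is where the factor $\sqrt\Delta$ comes from.

## 4 Theoretical Analysis

All proofs are in Appendix A.

**Assumption 2 (Independent unbiased compression).** Given the past, $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le C\|x\|^2$ for every input $x$, and the draws of different agents in one round are independent.

**Assumption 3 (Stochastic gradient).** Given the past, the estimates $\nabla f_i(x;\xi_i)$ are unbiased, independent across agents, and have variance at most $\sigma_i^2$. Let $\sigma^2=\frac1n\sum_i\sigma_i^2$.

**Assumption 4.** The average $f$ is $L$-smooth and $\mu$-strongly convex, and each $\nabla f_i$ is $\hat L$-Lipschitz, where $\hat L\geq L\ge\mu>0$. Let $\kappa_f=L/\mu$.

Independence is our only addition to the assumptions of Liu et al. (2021). Their dithered quantizer satisfies it when each agent draws its own dither. Assumption 4 is weaker than theirs, which makes every $f_i$ $L$-smooth and $\mu$-strongly convex, so that $\hat L=L$.

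**Theorem 1 (Constant stepsize).** *Let Assumptions 1–4 hold and $\eta\in(0,1/L]$. Set*
$$\delta=\frac{\theta^2\mu^2}{16000\,n\hat L^2},\qquad R=\Big\lceil\frac Tm+\ln\frac n\delta\Big\rceil .$$
*Then for every agent $i$ and every $k\ge0$,*
$$\mathbb E\|x_i^k-x^*\|^2\le6\Big(1-\frac\theta2\Big)^k\mathcal E_0+\frac{36\,\theta\sigma^2}{n\mu^2},$$
*where*
$$\mathcal E_0=\frac{f(x^0)-f(x^*)}\mu+\|x^0-x^*\|^2+\frac1{n\hat L^2}\sum_i\|\nabla f_i(x^*)\|^2 .$$
*One iteration takes at most $4T+2m(1+\ln(n/\delta))$ rounds, and*
$$T\le2(1+\ln n)\max\Big\{m,\ 2\sqrt{\kappa_g\big(1+4m^2(1+2\ln m)/\Delta\big)}\Big\}.\tag{6}$$

**Corollary 1 (Complexity bounds).** *With full gradients and $\eta=1/L$, all agents reach $\mathbb E\|x_i^k-x^*\|^2\le\epsilon\,\mathcal E_0$, for $\epsilon\le 1/2$, after $O(\sqrt{\kappa_f}\log\frac1\epsilon)$ gradient evaluations each and*
$$O\Big(\sqrt{\kappa_f}\Big[\Big(\sqrt{\kappa_g}+m\sqrt{\tfrac{\kappa_g\log(2m)}{\Delta}}\Big)\log n+m\log\frac{n\hat L}\mu\Big]\log\frac1\epsilon\Big)$$
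*rounds. Hiding logarithms of $n$, $2+C$ and $\hat L/\mu$, this is*
$$\widetilde O\Big(\sqrt{\kappa_f}\Big[\sqrt{\kappa_g}\Big(1+\frac C{\sqrt\Delta}\Big)+C\Big]\log\frac1\epsilon\Big).\tag{7}$$

Up to these logarithms, we have the following comparisons.

- The bound (7) is always at most (3), and hence at most (2).
- If $C\le\min\{\sqrt\Delta,\sqrt{\kappa_g}\}$, then (7) is the uncompressed accelerated rate $\sqrt{\kappa_f\kappa_g}\log\frac1\epsilon$.
- Consider a ring in which each agent is linked to its $n^{2/3}$ nearest agents on each side, so that $\Delta$ and $\kappa_g$ are both of order $n^{2/3}$. Take $C=n^{1/3}$. The factor in front of $\log\frac1\epsilon$ is $n\kappa_f$ in (2), $n^{2/3}\kappa_f$ for Kovalev et al. (2021), $n^{2/3}\sqrt{\kappa_f}$ in (3), and $n^{1/3}\sqrt{\kappa_f}$ in (7).

**Corollary 2 (Linear speedup).** *If each agent can draw one stochastic gradient per round, then $\mathbb E\|x_i^k-x^*\|^2\le\epsilon$ is reached in*
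$$\widetilde O\Big(\sqrt{\kappa_f}\Big[\sqrt{\kappa_g}\Big(1+\frac C{\sqrt\Delta}\Big)+C\Big]+\frac{\sigma^2}{n\mu^2\epsilon}\Big)$$
*rounds, where logarithms of $\mathcal E_0/\epsilon$ and $\sigma^2/(\mu^2\epsilon)$ are also hidden.*

We now turn to lower bounds. An algorithm is *zero-respecting* if every vector that an agent queries, compresses or outputs is supported on coordinates that were nonzero in a gradient it computed or a message it received. Such an algorithm may know the graph and may compute any number of gradients between rounds. With zero initialization and the compressor used in the proof, both LEAD and CARE are zero-respecting.

**Theorem 2 (Lower bounds).** *Let $C\ge0$ and $\kappa_f=L/\mu\ge2$, and let $N\ge1$ and $\Delta_0\ge2$ be integers. In each case below there is an instance satisfying Assumptions 1–4, with $\sigma=0$, on which every agent's output $\hat x$ after $N$ rounds of any zero-respecting algorithm satisfies*
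$$\mathbb E\|\hat x-x^*\|^2\ge\frac14\exp\Big(-\frac{10}{\sqrt{\kappa_f}}\Big(1+\frac N\Lambda\Big)\Big)\|x^*\|^2 .$$

*(a) For any $\kappa_0\ge14$, with $\Lambda=\sqrt{\kappa_0}/4$.*

*(b) For any $\kappa_0\ge36\Delta_0$, with $\Lambda=(1+C)\sqrt{\kappa_0/\Delta_0}\,/36$.*

*(c) On any given connected graph, with $\Lambda=(1+C)/6$ and $\hat L\le nL$.*

*In (a) and (b), the network has $\kappa_g\le\kappa_0$, $\Delta\ge\Delta_0$ and all degrees in $[\Delta_0,3\Delta_0]$, and every $f_i$ is $L$-smooth and $\mu$-strongly convex.*

**Remark 2 (Optimality).** For $\epsilon$ below an absolute constant, relative accuracy $\epsilon$ requires $\Omega(\Lambda\sqrt{\kappa_f}\log\frac1\epsilon)$ rounds. Consider the worst case over networks with $\kappa_g\le\kappa_0$ and $\Delta\ge\Delta_0$. For the function class of Liu et al. (2021), (a) and (b) match (7) up to its logarithms whenever $\kappa_0\ge36\Delta_0$. For the class of Assumption 4, applying (c) to a complete graph extends the match to all $\kappa_0$ and $\Delta_0$. We do not claim optimality when $\hat L=L$ and $\kappa_g\ll\Delta$. On the complete graph, for example, the rate of He et al. (2023) is better in that case.

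**Remark 3 (Independence is necessary).** If all agents use the same compression randomness in each round, then (a) holds with $\Lambda=(1+C)\sqrt{\kappa_0}/24$ for every $\Delta_0$. Without independence, therefore, no degree improves on (3).

## 5 Conclusion

With independent compressors, the worst-case price of compression on a network with $\kappa_g\gtrsim\Delta$ is the factor $1+C/\sqrt\Delta$, up to logarithms. CARE attains this factor together with acceleration in both condition numbers. Unlike LEAD, it uses a root and a precomputed synchronous schedule, and its bound contains logarithms of $n$ and $\hat L/\mu$. Whether a symmetric gossip method can achieve the same rate remains open. Our results are theoretical, and we report no experiments.

## References

- S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
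- S. A. Alghunaim and K. Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.
- N. Alon and V. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B*, 1985.
- J. Calder and M. Ettehad. Hamilton–Jacobi equations on graphs with applications to semi-supervised learning and data depth. *JMLR*, 2022.
- Y. He, X. Huang and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
- K. Huang and S. Pu. CEDAS: A compressed decentralized stochastic gradient method with improved convergence. arXiv:2301.05872, 2023.
- X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- A. Koloskova, S. Stich and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
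- D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik and S. Stich. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! *AISTATS*, 2021.
- Y. Li, X. Liu, J. Tang, M. Yan and K. Yuan. Decentralized composite optimization with compression. arXiv:2108.04448, 2021.
- Z. Li, D. Kovalev, X. Qian and P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. *ICML*, 2020.
- Y. Liao, Z. Li, K. Huang and S. Pu. A compressed gradient tracking method for decentralized optimization with linear convergence. arXiv:2205.12623, 2022.
- X. Liu, Y. Li, R. Wang, J. Tang and M. Yan. Linear convergent decentralized optimization with compression. *ICLR*, 2021.
- I. Marić and R. Yates. Cooperative multihop broadcast for wireless networks. *IEEE JSAC*, 2004.
- K. Mishchenko, E. Gorbunov, M. Takáč and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
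- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
- S. Yang, W. Yang, W. Jiang, Y. Wan and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
- H. Ye, L. Luo, Z. Zhou and T. Zhang. Multi-consensus decentralized accelerated gradient descent. arXiv:2005.00797, 2020.

## A Proofs of the theorems

### A.1 Information flow

Let $e^q_{i,s}$ be the compression error of the message $c^q_{i,s}$, that is, its output minus its input. By induction over the rounds, all vectors have finite second moments. Assumption 2 gives the following property.

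**(O)** In the inner product $\mathbb E\langle\cdot,\cdot\rangle$, the errors of distinct messages are orthogonal to each other and to every vector determined before the procedure starts.

For messages of one round this follows from conditional independence. Otherwise it follows by conditioning on the past of the later message.

Consider a random walk that starts at agent $j$ and stops at the root. At $l\ne o$ it picks $(i,s)$ uniformly from $P_l\times I_l$ and moves to $i$. The times $t_l$ strictly decrease along the walk. Let $\nu_j(l)$ be the probability that it visits $l$, and let $\pi_j(i,s)$ be the probability that it picks $(i,s)$. Then $\nu_j(o)=1$, $\pi_i(i,s)=0$, and
$$\nu_j(i)=\mathbf 1_{\{i=j\}}+\sum_{l:\,i\in P_l}\frac{\nu_j(l)}{p_l},\qquad \pi_j(i,s)=\sum_{l:\,(i,s)\in P_l\times I_l}\frac{\nu_j(l)}{p_l\tau_l}.\tag{8}$$
Define
$$S_{ji}=\sum_{s\in J_i}\pi_j(i,s)^2,\qquad \omega_i=e^{t_i/m}\in[1,e^{T/m}],\qquad \gamma=C/m\le1/7 .$$

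### A.2 Two central lemmas

**Lemma 1 (Noise propagation).** *For every $j$, $\ \sum_iS_{ji}\,\omega_i\le\omega_j/m$.*

*Proof.* A step from $l$ leads to an agent $i$ with $t_i\le t_l-\tau_l$. Hence the intervals $(t_l-\tau_l,t_l]$ of the non-root agents on one walk are disjoint subsets of $(0,t_j]$. In particular, $\sum_{l:\,s\in I_l}\nu_j(l)\le1$ for each $s$. The Cauchy–Schwarz inequality in (8) gives
$$\pi_j(i,s)^2\le\sum_{l:\,(i,s)\in P_l\times I_l}\frac{\nu_j(l)}{(p_l\tau_l)^2}.$$
Multiply by $\omega_i$, which is at most $e^{(t_l-\tau_l)/m}$ for $i\in P_l$, and sum over $(i,s)$. Since $1/(p_l\tau_l)\le\tau_l/m^2$ by (4),
$$\sum_iS_{ji}\omega_i\le\frac1{m^2}\sum_{l\ne o}\nu_j(l)\,\tau_le^{(t_l-\tau_l)/m}\le\frac1{m^2}\sum_{l\ne o}\nu_j(l)\int_{t_l-\tau_l}^{t_l}e^{u/m}\,du .$$
The last sum is the expected integral over the disjoint intervals of the walk. It is therefore at most $\int_0^{t_j}e^{u/m}du\le m\,\omega_j$. ∎

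**Lemma 2 (Length of the schedule).** *Inequality (6) holds.*

*Proof.* The bound $\lceil m/\sqrt k\rceil$ in (5) equals $1$ for $k\ge m^2$ and is at most $2m/\sqrt k$ for $k\le m^2$. Also $\sum_{i\ne j}w_{ij}=(I-W)_{jj}\le\beta$, and each off-diagonal weight is at most $\beta/\Delta$. Hence, for every $j$,
$$\sum_iw_{ij}(t_j-t_i)_+^2\le\beta+\frac{4\beta m^2}\Delta\sum_{k\le m^2}\frac1k\le\beta\Big(1+\frac{4m^2(1+2\ln m)}\Delta\Big)=:\Gamma .$$

Let $\bar t$ be the mean of the $t_j$ and $a_0=\min\{1/m,\frac12\sqrt{\lambda/\Gamma}\}$. For $|a|\le a_0$, put $\phi_j=e^{a(t_j-\bar t)/2}$ and $Z(a)=\frac1n\sum_j\phi_j^2$. On an edge with $t_i<t_j$ we have $t_j-t_i\le m$, so the mean value theorem gives
$$(\phi_i-\phi_j)^2\le\frac{e\,a^2}4(t_j-t_i)^2\phi_j^2 .$$
The mean of $\phi$ is $Z(a/2)$. By the variational characterization of $\lambda$,
$$Z(a)-Z(a/2)^2\le\frac1{n\lambda}\sum_{\{i,j\}}w_{ij}(\phi_i-\phi_j)^2\le c(a)Z(a),\qquad c(a):=\frac{e\,a^2\Gamma}{4\lambda}\le\frac e{16}.$$
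Using $-\ln(1-c)\le2c$ for $c\le1/2$, we get $\ln Z(a)\le2\ln Z(a/2)+2c(a)$. Since $c(a/2)=c(a)/4$, iteration gives
$$\ln Z(a)\le2^k\ln Z(a/2^k)+4c(a).$$
The first term tends to zero as $k\to\infty$, because $Z(0)=1$ and $Z'(0)=0$. Thus $Z(\pm a_0)\le e$, and so $a_0|t_j-\bar t|\le1+\ln n$ for all $j$. As $t_o=0$, we obtain $T\le2(1+\ln n)/a_0$, which is (6). ∎

### A.3 Accuracy of the two procedures

**Lemma 3 (Spread).** $\ \max_i\mathbb E\|h_i^R-x\|^2\le e^{T/m}3^{-R}\max_i\mathbb E\|h_i^0-x\|^2$.

*Proof.* We have $h_i^q+c_{i,s}^q=y_i^q+e_{i,s}^q$. Induction on $t_j$, conditioning on the first step of the walk, gives
$$y_j^q=x+\sum_{i,s}\pi_j(i,s)e_{i,s}^q,\qquad h_j^{q+1}=y_j^q+\frac1m\sum_{s\in J_j}e_{j,s}^q .$$
Let $a_j^q=\mathbb E\|h_j^q-x\|^2$ and $b_j^q=\mathbb E\|y_j^q-h_j^q\|^2$, so that $\mathbb E\|e^q_{j,s}\|^2\le Cb_j^q$. For $q=0$, the vector $h_j^q-x$ is determined before the procedure. For $q\ge1$, it is a linear combination of errors of sweep $q-1$. By (O) and $\pi_j(j,s)=0$,
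$$b_j^q\le a_j^q+C\sum_iS_{ji}b_i^q,\qquad a_j^{q+1}\le C\sum_iS_{ji}b_i^q+\gamma b_j^q .$$
Write $|a|=\max_ja_j/\omega_j$. Lemma 1 gives $|b^q|\le|a^q|+\gamma|b^q|$ and $|a^{q+1}|\le2\gamma|b^q|$. Therefore
$$|a^{q+1}|\le\frac{2\gamma}{1-\gamma}|a^q|\le\frac13|a^q| .$$
The claim follows from $1\le\omega_j\le e^{T/m}$. ∎

**Lemma 4 (Collect).** *We have $M=\sum_i(r_i^0-r_i^R)$ and*
$$\sum_i\mathbb E\|r_i^R\|^2\le n\,e^{T/m}3^{-R}\sum_i\mathbb E\|r_i^0\|^2 .$$

*Proof.* Summing the definition of $u_{i,s}^q$ over $s$ gives
$$M_i^q=r_i^q-r_i^{q+1}+\sum_{l:\,i\in P_l}M_l^q/p_l .$$
This system is triangular in the order of the times. By (8), its unique solution is $M_i^q=\sum_j\nu_j(i)(r_j^q-r_j^{q+1})$. Taking $i=o$ and summing over $q$ proves the first claim. Using (8) again,
$$u_{i,s}^q=\frac{r_i^q}m+\sum_{j\ne i}\pi_j(i,s)\,r_j^q-\sum_{j\ne i}\pi_j(i,s)\,r_j^{q+1}.\tag{9}$$

Put $b_i^q=\mathbb E\|r_i^q\|^2$ for $q\ge1$, and $b_i^0=n\,\mathbb E\|r_i^0\|^2$. Since $r_j^{q+1}=-\sum_se^q_{j,s}$, all vectors on the right of (9) are orthogonal when $q\ge1$. When $q=0$, the $n$ terms containing $r^0$ are orthogonal to the remaining ones, and we bound their sum by Cauchy–Schwarz. In both cases
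$$\mathbb E\|u_{i,s}^q\|^2\le\frac{b_i^q}{m^2}+\sum_j\pi_j(i,s)^2\big(b_j^q+b_j^{q+1}\big).$$
By (O) and Assumption 2,
$$b_i^{q+1}\le C\sum_{s\in J_i}\mathbb E\|u_{i,s}^q\|^2\le\gamma b_i^q+C\sum_jS_{ji}\big(b_j^q+b_j^{q+1}\big).$$
Let $B^q=\sum_i\omega_ib_i^q$. Lemma 1 gives $B^{q+1}\le2\gamma B^q+\gamma B^{q+1}$, so $B^{q+1}\le B^q/3$. The second claim follows from $1\le\omega_i\le e^{T/m}$. ∎

### A.4 Proof of Theorem 1

The round count follows from $2(T+Rm)$ and the choice of $R$, and (6) is Lemma 2. The choice of $R$ also gives $n\,e^{T/m}3^{-R}\le\delta$, so both procedures contract by the factor $\delta$. By Lemma 4 and Line 5, $\bar d^k=\frac1n\sum_id_i^k$ for all $k$. Hence
$$\bar d^k=\nabla f(x^k)+\zeta^k+b^k,$$
where
$$\zeta^k=\frac1n\sum_i\big(g_i^k-\nabla f_i(x_i^k)\big),\qquad b^k=\frac1n\sum_i\big(\nabla f_i(x_i^k)-\nabla f_i(x^k)\big)-\frac1n\sum_i(g_i^k-d_i^k).$$
Given the history before Line 3, $\zeta^k$ has mean zero and second moment at most $\sigma^2/n$.

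**Step 1: the accelerated step.** Define
$$\Phi^k=f(z^k)-f(x^*)+\frac\mu2\|v^k-x^*\|^2 .$$
We drop the index $k$ and write $G=\nabla f(x)$, $e=\zeta+b$ and $y=(1-\theta)v+\theta x-x^*$. Smoothness, $\eta\le1/L$ and $\theta^2=\mu\eta$ give
$$f(z^+)\le f(x)-\eta\langle G,G+e\rangle+\frac\eta2\|G+e\|^2,$$
$$\frac\mu2\|v^+-x^*\|^2=\frac\mu2\|y\|^2-\theta\langle G+e,y\rangle+\frac\eta2\|G+e\|^2 .$$
Line 1 gives $\theta(v-x)=x-z$, so $\theta y=\theta(x-x^*)+(1-\theta)(x-z)$. By strong convexity of $f$ and convexity of the squared norm,
$$-\theta\langle G,y\rangle\le\theta\Big(f(x^*)-f(x)-\frac\mu2\|x-x^*\|^2\Big)+(1-\theta)\big(f(z)-f(x)\big),$$
$$\|y\|^2\le(1-\theta)\|v-x^*\|^2+\theta\|x-x^*\|^2 .$$
Combining these four relations, with $\tilde y=y-(\theta/\mu)G$, yields
$$\Phi^+\le(1-\theta)\Phi-\theta\langle e,\tilde y\rangle+\eta\|e\|^2 .$$
This holds for every vector $e$. For $e=0$ we have $v^+-x^*=\tilde y$, so $\frac\mu2\|\tilde y\|^2\le\Phi$. Moreover, $\mathbb E\langle\zeta,\tilde y\rangle=0$ and
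$$-\langle b,\tilde y\rangle\le\frac\mu8\|\tilde y\|^2+\frac2\mu\|b\|^2 .$$
Using $\|e\|^2\le2\|\zeta\|^2+2\|b\|^2$ and $\eta\le\theta/\mu$, we obtain
$$\mathbb E\Phi^{k+1}\le\Big(1-\frac{3\theta}4\Big)\mathbb E\Phi^k+\frac{4\theta}\mu\mathbb E\|b^k\|^2+\frac{2\eta\sigma^2}n.\tag{10}$$

**Step 2: the communication states.** Define
$$H_k=\hat L^2\max_i\mathbb E\|x_i^k-x^*\|^2,\qquad D_k=\frac1n\sum_i\mathbb E\|d_i^k-\nabla f_i(x^*)\|^2,$$
$$U_k=H_{k-1}+D_{k-1},\qquad Y_k=\hat L^2\,\mathbb E\|x^k-x^*\|^2 .$$
Since $x^k$ is a convex combination of $z^k$ and $v^k$, we have $Y_k\le(2\hat L^2/\mu)\,\mathbb E\Phi^k$. Below we use $\delta\le1/80$ and $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$. Lemma 3 gives
$$\hat L^2\max_i\mathbb E\|x_i^k-x^k\|^2\le2\delta(U_k+Y_k),\qquad H_k\le4\delta U_k+3Y_k .\tag{11}$$
Consequently,
$$G_k:=\frac1n\sum_i\mathbb E\|g_i^k-\nabla f_i(x^*)\|^2\le H_k+\sigma^2\le4\delta U_k+3Y_k+\sigma^2 .$$
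Lemma 4 then gives
$$V_k:=\frac1n\sum_i\mathbb E\|g_i^k-d_i^k\|^2\le2\delta(G_k+D_{k-1})\le2\delta(2U_k+3Y_k+\sigma^2).$$
From $D_k\le2G_k+2V_k$ and the definition of $b^k$, we conclude that
$$U_{k+1}\le\frac14U_k+10Y_k+3\sigma^2,\qquad \mathbb E\|b^k\|^2\le12\delta U_k+16\delta Y_k+4\delta\sigma^2.\tag{12}$$

**Step 3: the Lyapunov function.** Let $\alpha=192\delta/\mu$ and $\Psi_k=\mathbb E\Phi^k+\alpha U_k$. By (10), (12) and $\theta\le1$,
$$\Psi_{k+1}\le\Big(1-\frac{3\theta}4\Big)\mathbb E\Phi^k+\frac\alpha2U_k+\frac{1984\,\delta}\mu Y_k+\Big(\frac{2\eta}n+\frac{592\,\delta}\mu\Big)\sigma^2 .$$
The choice of $\delta$ gives $(1984\delta/\mu)Y_k\le\frac\theta4\mathbb E\Phi^k$ and $592\delta/\mu\le\eta/n$. Hence
$$\Psi_{k+1}\le\Big(1-\frac\theta2\Big)\Psi_k+\frac{3\eta\sigma^2}n,\qquad\text{so}\qquad \Psi_k\le\Big(1-\frac\theta2\Big)^k\Psi_0+\frac{6\theta\sigma^2}{n\mu}.$$
Since $\alpha\le\mu/(80\hat L^2)$, we have $\Psi_0\le\mu\mathcal E_0$. Finally, (11) and $4\delta/\hat L^2\le\alpha/\mu$ give $H_k/\hat L^2\le6\Psi_k/\mu$. This proves the theorem. ∎

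*Proof of Corollary 1.* Take $\theta=\kappa_f^{-1/2}$. Then $\lceil2\sqrt{\kappa_f}\ln(6/\epsilon)\rceil$ iterations suffice, and $\ln(n/\delta)=O(\log(n\hat L/\mu))$. Multiply by the number of rounds per iteration and use (6). The form (7) follows from $m\le1+7C$ and $\Delta\ge1$. ∎

*Proof of Corollary 2.* In Line 3, spend $B=T+m$ extra rounds averaging $B$ samples. This replaces $\sigma^2$ by $\sigma^2/B$. Choose
$$\theta=\min\Big\{\kappa_f^{-1/2},\ \frac{nB\mu^2\epsilon}{72\sigma^2}\Big\}.$$
The noise term in Theorem 1 is then at most $\epsilon/2$, so $\widetilde O(1/\theta)$ iterations suffice. Each takes $\widetilde O(B)$ rounds. The total is $\widetilde O(\sqrt{\kappa_f}B+\sigma^2/(n\mu^2\epsilon))$, and (6) bounds $B$. ∎

### A.5 Proof of Theorem 2

**Networks.** For (a) and (b), arrange the agents in layers. Each layer is a clique, and consecutive layers are completely joined. Let $\mathcal L$ be the unweighted Laplacian and $W=I-\mathcal L/(6\Delta_0)$.

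- In (a), take $3\ell$ layers of size $\Delta_0$, where $\ell=\lfloor\sqrt{\kappa_0/14}\rfloor\ge1$.
- In (b), take $3\ell$ layers of size $\Delta_0$, where $\ell=\lfloor\sqrt{\kappa_0/(36\Delta_0)}\rfloor\ge1$, and insert a one-agent layer between each consecutive pair.

All degrees lie in $[\Delta_0,3\Delta_0]$, so $\Delta=\lambda_{\max}(\mathcal L)\ge\Delta_0$. Bounding $\lambda_{\max}(\mathcal L)$ by twice the maximum degree gives $6\Delta_0$ in (a) and $4\Delta_0$ in (b).

A zero-sum vector supported on one layer is an eigenvector of $\mathcal L$ with eigenvalue greater than $\Delta_0$. The orthogonal complement of these vectors consists of the vectors that are constant on layers. Take such a vector, orthogonal to $\mathbf 1$, with layer values $u_1,\dots,u_F$, and let $E=\sum_r(u_r-u_{r+1})^2$. Its quadratic form is $\Delta_0^2E$ in (a) and $\Delta_0E$ in (b). Its squared norm is at most
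$$\Delta_0\min_c\sum_r(u_r-c)^2\le\Delta_0F^2E/4,$$
because the Laplacian of a path on $F$ vertices has spectral gap $4\sin^2\frac\pi{2F}\ge4/F^2$. In (a), $F=3\ell$, which gives $\kappa_g\le14\ell^2\le\kappa_0$. In (b), $F\le6\ell$, which gives $\kappa_g\le36\Delta_0\ell^2\le\kappa_0$.

Let $\mathcal A_0$ be the union of the first $\ell$ layers of size $\Delta_0$, and $\mathcal A_1$ the union of the last $\ell$. Then $|\mathcal A_0|=|\mathcal A_1|\ge n/6$. In (c), let $\mathcal A_0$ and $\mathcal A_1$ be two different single agents.

**Functions.** Let $K=\lfloor N/\Lambda\rfloor+1$, $d=2K$ and $a=(L-\mu)/12$. Define $\varrho\in(0,1)$ by $\varrho+1/\varrho=2+\mu/a$. For $x\in\mathbb R^d$ with coordinates $x_1,\dots,x_d$, and with $x_0:=1$, set
$$\psi_0(x)=\sum_{\substack{0\le j<d\\ j\text{ even}}}(x_j-x_{j+1})^2+(1-\varrho)x_d^2,\qquad \psi_1(x)=\sum_{\substack{0\le j<d\\ j\text{ odd}}}(x_j-x_{j+1})^2 .$$
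Define
$$f_i=\frac\mu2\|x\|^2+\frac{an}{2|\mathcal A_r|}\psi_r\quad\text{for }i\in\mathcal A_r,\ r\in\{0,1\},$$
and $f_i=\frac\mu2\|x\|^2$ for all other agents.

Each $\psi_r$ is a sum of squares in disjoint variables, so $0\preceq\nabla^2\psi_r\preceq4I$. Thus $f=\frac\mu2\|x\|^2+\frac a2(\psi_0+\psi_1)$ is $L$-smooth and $\mu$-strongly convex. Each $f_i$ is $\mu$-strongly convex, and it is $L$-smooth in (a) and (b) and $nL$-smooth in (c).

The optimality conditions are $\mu x_j+a(2x_j-x_{j-1}-x_{j+1})=0$ for $1\le j\le d$, with $x_{d+1}:=\varrho x_d$. Hence $x_j^*=\varrho^j$. From $\cosh u\ge1+u^2/2$ and $\kappa_f\ge2$,
$$\ln(1/\varrho)\le\sqrt{\mu/a}\le5/\sqrt{\kappa_f}.$$

**Compressor.** Let $Q(x)=(1+C)x$ with probability $p=1/(1+C)$, which we call a *success*, and $Q(x)=0$ otherwise. The coins are independent across agents and rounds, so Assumption 2 holds.

**Progress.** The *level* of an agent is the largest coordinate that has been nonzero in one of its gradients or received messages, and it is initially $0$. A gradient evaluation raises the level by at most one. It raises it from $j$ to $j+1$ only at an agent in $\mathcal A_{j\bmod2}$. So between the first appearance of level $j\ge1$ and that of level $j+1$, a chain of successful messages in increasing rounds must cross from one of the two sets to the other. Reaching level $K+1$ requires $K$ successive crossings in alternating directions.

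In (a), a crossing takes at least $\ell+1\ge\Lambda$ rounds. Since $K\Lambda>N$, level $K+1$ is not reached.

In (b), a crossing requires successes of the $\ell+1$ one-agent layers between the two sets, in order. In (c), it requires a success of the agent from which it starts. Level $K+1$ therefore requires a prescribed sequence of $H$ agents to succeed in $H$ increasing rounds, where $H=K(\ell+1)$ in (b) and $H=K$ in (c). In both cases the choice of $\Lambda$ gives $H\ge6Np$. By the union bound, this event has probability at most
$$\binom NHp^H\le\Big(\frac{eNp}H\Big)^H\le\frac12 .$$
The same estimate proves Remark 3. With a common coin, the $K$ crossings in (a) require $H=K(\ell+1)$ successful rounds, and $H\ge6Np$ when $\Lambda=(1+C)\sqrt{\kappa_0}/24$.

In every case, with probability at least $1/2$ all outputs vanish beyond coordinate $K$. On that event,
$$\|\hat x-x^*\|^2\ge\sum_{j=K+1}^{2K}\varrho^{2j}\ge\frac12\varrho^{2K}\|x^*\|^2 .$$
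Taking expectations and using $K\le1+N/\Lambda$ completes the proof. ∎
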